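# Oracle Change Point Inference in Heterogeneous Dynamic Multilayer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost, when dating the change points of a dynamic multilayer random dot product graph (D-MRDPG), by not knowing the edge probabilities. Asymptotically nothing is lost once the squared Hellinger size of a jump, multiplied by the spacing, dominates the number of parameters times a logarithmic factor. From one observed sequence we recover, in total variation, the posterior distribution that an oracle would compute. No condition is placed on sparsity, singular values or the spread of the edge probabilities, and the signal requirement is optimal up to logarithms. The resulting confidence intervals are valid for vanishing, constant and diverging jumps. The general procedure uses exhaustive search. We also give a polynomial-time version for a class containing block, degree-corrected and mixed membership models. It rests on a new estimator of low-rank probability matrices that attains a nearly parametric Hellinger rate with no lower bound on the entries.

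## 1 Introduction

A multilayer network records several kinds of relation on one set of nodes. Its edge probabilities often span many orders of magnitude: two hubs are linked almost surely, while two peripheral nodes from different communities almost never are. When the network is followed over time, the rare edges can carry most of the evidence about the date of a structural change. One edge that was previously impossible may say more than thousands of ordinary ones.

Most theory for network change points measures a jump in Frobenius norm, which weights all edges equally. Wang, Yu and Rinaldo (2021) obtained nearly minimax localization rates in terms of this norm and the largest edge probability. Bhattacharjee et al. (2020) derived limit laws and adaptive inference for least squares in stochastic block models. Wang et al. (2025) studied D-MRDPGs, found Brownian and random walk limits for a least squares estimator, and built confidence intervals for vanishing jumps. They assume four independent copies of the data, singular value conditions, and spacings proportional to the time horizon. Later proposals use embeddings (Ezoe and Hisano, 2026) or generalized posteriors (Wang, Jauch and Loyal, 2026).

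The limit laws of Wang et al. (2025) are those of least squares with known edge probabilities. A statistician who knew the probabilities would use the likelihood instead. In this paper we ask whether that statistician can be matched on every D-MRDPG. The difference is more than a constant. In Section 3.2 least squares is inconsistent even with the true probabilities, while our estimator is consistent and has an exponential limit law.

For fixed distributions before and after the change, adaptation of this kind is classical (Hinkley, 1972; Ritov, 1990). High-dimensional limit theory is available for panels and sparse mean shifts (Bhattacharjee et al., 2017; Kaul et al., 2019). For networks, the obstacle is that a low-rank probability matrix must be estimated in Hellinger distance, at rate about $n/w$ from $w$ snapshots on $n$ nodes.

Existing estimators do not supply this efficiently. Frobenius bounds for spectral methods (e.g. McRae and Davenport, 2021) give this rate only when all entries are comparable. The $\ell_1$ guarantee of Jain and Orlitsky (2020) needs no such condition, but bounds the squared Hellinger error only at order $w^{-1/2}$. For low-rank conditional probability matrices, Falahatgar et al. (2016) obtain a fast Kullback–Leibler rate, but for the global optimum of a non-convex problem.

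### 1.1 List of contributions

First, we construct an estimator of the oracle's posterior distribution that is consistent in total variation. It uses one copy of the data and allows any number of change points. For every bounded loss, it attains the oracle's Bayes risk. Its signal requirement cannot be improved beyond logarithmic factors.

Second, we obtain confidence intervals that are valid in all jump regimes. This settles two questions left open by Wang et al. (2025): inference for non-vanishing jumps, and removal of the spacing condition.

Lastly, we give a polynomial-time estimator of low-rank probability matrices with Kullback–Leibler error $n/w$, up to logarithms. It applies whenever the matrix is comparable, entry by entry, to one of bounded nonnegative rank. To our knowledge, it is the first such guarantee without lower bounds on entries or singular values. This is the main technical contribution.

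Several ingredients are borrowed. We select narrow intervals first, as in Baranowski et al. (2019), and discretize a pilot estimate, as in Le Cam (1986). The frequentist use of the flat-prior posterior goes back to Cobb (1978) and Siegmund (1988). Our exhaustive estimator is a standard sieve (Wong and Shen, 1995). The polynomial-time one uses degree trimming (Feige and Ofek, 2005) and well-conditioned $\ell_1$ bases (Dasgupta et al., 2009).

### 1.2 Notation and organization

There are $n\ge2$ nodes, $L$ layers and $T\geq 4$ time points. We put $N=nLT$ and $[n]=\{1,\dots,n\}$. A *cell* is a triple $e=(i,j,l)$ with $i\le j$. For a tensor $\mathbf P$ with entries in $[0,1]$, let $f_{\mathbf P}$ be the probability mass function of independent Bernoulli$(\mathbf P_e)$ variables indexed by the cells. Let $\mathrm{KL}(\mathbf P\|\mathbf Q)$ be the Kullback–Leibler divergence between $f_{\mathbf P}$ and $f_{\mathbf Q}$, and define

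$$h^2(\mathbf P,\mathbf Q)=\frac12\sum_e\Big\{\big(\sqrt{\mathbf P_e}-\sqrt{\mathbf Q_e}\big)^2+\big(\sqrt{1-\mathbf P_e}-\sqrt{1-\mathbf Q_e}\big)^2\Big\}.$$

Then $h$ is a metric, $2h^2\le\mathrm{KL}$ and $h^2\le\sum_e|\mathbf P_e-\mathbf Q_e|$. The Hellinger affinity factorizes over cells, so for every integer $r\ge1$,

$$1-rh^2(\mathbf P,\mathbf Q)\le\Big\{\sum_{\mathbf A}\sqrt{f_{\mathbf P}(\mathbf A)f_{\mathbf Q}(\mathbf A)}\Big\}^r\le e^{-rh^2(\mathbf P,\mathbf Q)}.\tag{1}$$

We write $\mathrm{TV}$ for total variation distance. For a matrix $M$ and a rectangle $G=I\times J$ of indices, $M[G]$ is the submatrix and $M(I,J)$ is the sum of its entries. Constants $C,c>0$ are absolute unless stated otherwise.

Section 2 contains the model, the procedure and the localization guarantees. Section 3 treats limiting distributions and confidence intervals. Section 4 describes the polynomial-time estimator, and Section 5 concludes. The proofs are in the Appendix.

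## 2 Change point localization

### 2.1 Problem formulation

We use the model of Wang et al. (2025), a dynamic version of that of Jones and Rubin-Delanchy (2020), without their restriction on spacings.

**Model 1.** The variables $\mathbf A_e(t)$, over all cells $e$ and $t\in[T]$, are independent Bernoulli variables with means

$$\mathbf P_{i,j,l}(t)=X_i^\top W_{(l)}(t)X_j\in[0,1].$$

Here $X_i\in\mathbb R^d$, $d\le n$, and the matrices $W_{(l)}(t)$ are symmetric. There are change points $0=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=T$ such that $\mathbf P(t)=\mathbf P_k$ for $t\in(\eta_{k-1},\eta_k]$. For $k\in[K]$, the jump size and local spacing are

$$h_k=h(\mathbf P_k,\mathbf P_{k+1})>0\quad\text{and}\quad\Delta_k=\min\{\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k\}.$$

The Frobenius jump $\kappa_k=\|\mathbf P_{k+1}-\mathbf P_k\|_{\mathrm F}$ satisfies $h_k^2\ge\kappa_k^2/4$. If all probabilities are at most $\rho$, then $h_k^2\ge\kappa_k^2/(16\rho)$. Neither inequality can be reversed up to a constant.

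**Definition 1 (Two classes of probability tensors).** Both classes consist of tensors with symmetric layers and entries in $[0,1]$.

(i) $\mathcal P(d,m)$ contains those with Tucker ranks at most $(d,d,m)$, where $m\le L$.

(ii) For $C_0>1$, $\mathcal P_+(d,C_0)$ contains those in which every layer $P$ has rank at most $d$, has entries at most $1-1/C_0$, and satisfies

$$\sum_{a=1}^dx_ay_a^\top\le P\le C_0\sum_{a=1}^dx_ay_a^\top\quad\text{entrywise}$$

for some nonnegative vectors $x_a,y_a$, which may depend on the layer.

Every tensor in Model 1 lies in $\mathcal P(d,m)$ with $m=\min\{L,d^2\}$. Subject to the upper bound on the entries, $\mathcal P_+(d,C_0)$ contains all models with nonnegative latent positions and weights. These include block models with arbitrary block sizes and connectivities, their degree-corrected versions, and mixed membership models. It also contains models with signed latent positions in which $\mathbf P_{i,j,l}$ is comparable to $\omega_{il}\omega_{jl}$, for arbitrary $\omega_{il}\ge0$.

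### 2.2 Change point localization algorithm

The procedure accesses the network structure only through the following subroutine.

**Definition 2 (Segment estimators).** Let $R\ge1$ and $w_{\min}\in\mathbb N^+$. An *$(R,w_{\min})$-estimator* for a class maps $w$ snapshots, where $w_{\min}\le w\le T$, to a tensor $\widehat{\mathbf P}$ with entries in $(0,1)$. If the snapshots are independent draws from $f_{\mathbf P}$ with $\mathbf P$ in the class, it satisfies

$$\mathbb P\{\mathrm{KL}(\mathbf P\|\widehat{\mathbf P})\le R/w\}\ge1-N^{-3}.$$

We write $\widehat{\mathbf P}^{s,t}$ for its output on the snapshots at times $(s,t]$.

**Algorithm 1 (Two-stage estimation of the oracle posterior).**

*Stage I: detection.*

1. Flag each pair of integers $(c,w)$ with $w_{\min}\le w\le c\le T-w$ and $w\,h^2(\widehat{\mathbf P}^{c-w,c},\widehat{\mathbf P}^{c,c+w})>2R$.
2. Among flagged pairs whose interval $(c-w,c+w]$ is disjoint from those already selected, select one with the smallest $w$. Repeat until none remains.
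3. Let $\widetilde\eta_1<\dots<\widetilde\eta_{\widetilde K}$ be the selected centres. Put $\widetilde\eta_0=0$ and $\widetilde\eta_{\widetilde K+1}=T$.

*Stage II: refinement.* For each $k\in[\widetilde K]$:

1. Let $b$ be the largest power of two not exceeding $\min\{\widetilde\eta_k-\widetilde\eta_{k-1},\widetilde\eta_{k+1}-\widetilde\eta_k\}/4$. Let $c$ be a multiple of $b$ nearest to $\widetilde\eta_k$.
2. Put $\widehat{\mathbf P}_-=\widehat{\mathbf P}^{c-2b,c-b}$ and $\widehat{\mathbf P}_+=\widehat{\mathbf P}^{c+b,c+2b}$.
3. Output the distribution
$$\widehat\pi_k(t)\propto\prod_{u=c-b+1}^{t}f_{\widehat{\mathbf P}_-}(\mathbf A(u))\prod_{u=t+1}^{c+b}f_{\widehat{\mathbf P}_+}(\mathbf A(u)),\qquad |t-c|\le b,$$
and its median $\widehat\eta_k$.

If a step of Stage II is undefined, or if $k>\widetilde K$, we take $\widehat\pi_k$ to be uniform on $[T]$. The rounding in Stage II leaves, with high probability, only four possible windows for each change point. This is why one copy of the data suffices.

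### 2.3 Theoretical guarantees

We first show that segment estimators exist.

**Theorem 1.**

(i) *The class $\mathcal P(d,m)$ has an $(R,1)$-estimator with*
$$R=C(nd+Lm+d^2m)\log^2N.$$

(ii) *Fix $d$ and $C_0$. The class $\mathcal P_+(d,C_0)$ has an $(R,w_{\min})$-estimator, computable in time polynomial in $N$, with*
$$R=C'nL\log^{2d+4}N\quad\text{and}\quad w_{\min}\le C\log N.$$
*The constant $C'$ and the degree of the polynomial depend only on $d$ and $C_0$.*

Running times count real arithmetic operations, and we treat singular value decompositions as polynomial-time. From now on, Algorithm 1 is run with an $(R,w_{\min})$-estimator for a class containing $\mathbf P_1,\dots,\mathbf P_{K+1}$.

**Assumption 1 (Signal-to-noise ratio condition).** With $C_{\mathrm{SNR}}=3200$, for every $k\in[K]$,

$$h_k^2\Delta_k\ge C_{\mathrm{SNR}}R\quad\text{and}\quad\Delta_k\ge C_{\mathrm{SNR}}w_{\min}.$$

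Our error terms involve

$$\delta_k=\Big(\frac{R}{h_k^2\Delta_k}\Big)^{1/8}+\frac1N,$$

which vanishes when $h_k^2\Delta_k/R\to\infty$.

**Theorem 2.** *Under Model 1 and Assumption 1, $\mathbb P\{\widetilde K=K\}\ge1-1/N$. For every $k\in[K]$ and $x\ge0$,*

$$\mathbb P\{|\widehat\eta_k-\eta_k|>x/h_k^2\}\le C(e^{-x/4}+\delta_k).$$

For comparison, Wang et al. (2025) require

$$\min_k\kappa_k^2\cdot\min_k\Delta_k\gtrsim(n\sqrt L+nd+Lm+d^2m)\log^2T.$$

With the exhaustive estimator of Theorem 1(i), the term $n\sqrt L$ disappears and $\kappa_k^2$ is replaced by $h_k^2$, in both the condition and the rate. No singular value condition is needed, and $\Delta_k/T$ may vanish. The proofs also permit the latent positions to change at the change points.

The dimension factor in Assumption 1 is necessary.

**Proposition 3.** *Let $3\le d\le n$ and $0<h\le1/8$, and put*

$$r=\Big\lfloor\min\Big\{\frac T4,\ \frac{c\,(nd+Ld^2)}{h^4T}\Big\}\Big\rfloor.$$

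*For every estimator $\check\eta$ there is an instance of Model 1 with $K=1$, $h_1=h$ and $\Delta_1\ge T/4$ on which $\mathbb P\{|\check\eta-\eta_1|\ge r/2\}\ge1/4$. The instance has nonnegative latent positions and weights, and probabilities in $[1/4,3/4]$.*

If $1\ll h^2T\ll nd+Ld^2$, then $rh^2\to\infty$, so no estimator attains the oracle's rate $h^{-2}$. When $m=\min\{L,d^2\}$, the factor in Theorem 1(i) has order $nd+Ld^2$, which is therefore optimal up to logarithms. The same holds for the polynomial-time procedure when $d$ is fixed and $L$ grows at most polylogarithmically.

## 3 Limiting distributions

Fix $k$, and extend the two segments adjacent to $\eta_k$ indefinitely by further independent snapshots. This gives a sequence $(\mathbf B_u)_{u\in\mathbb Z}$, with $\mathbf B_u=\mathbf A(\eta_k+u)$ on those two segments. Its terms have law $f_{\mathbf P_k}$ for $u\le0$ and $f_{\mathbf P_{k+1}}$ for $u>0$. Define $Z(0)=1$ and, for $r\ge1$,

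$$Z(r)=\prod_{u=1}^{r}\frac{f_{\mathbf P_k}(\mathbf B_u)}{f_{\mathbf P_{k+1}}(\mathbf B_u)},\qquad Z(-r)=\prod_{u=1-r}^{0}\frac{f_{\mathbf P_{k+1}}(\mathbf B_u)}{f_{\mathbf P_k}(\mathbf B_u)}.\tag{2}$$

The *oracle posterior* is

$$\pi_k(\eta_k+r)=\frac{Z(r)}{\sum_{s\in\mathbb Z}Z(s)}.$$

It is the flat-prior posterior of a statistician who knows both tensors and has unlimited data on each side. The sum is finite almost surely by Lemma 7.

**Theorem 4.** *Under Model 1 and Assumption 1, for every $k\in[K]$,*

$$\mathbb P\{\mathrm{TV}(\widehat\pi_k,\pi_k)>C\delta_k\}\le C\delta_k.$$

The theorem does not distinguish between jump regimes. The process $\log Z$ is a two-sided random walk, possibly absorbed at $-\infty$, whose law depends only on $\mathbf P_k$ and $\mathbf P_{k+1}$. Whenever $\delta_k\to0$ and the rescaled oracle posterior has a limit, $\widehat\pi_k$ has the same limit.

### 3.1 Confidence interval construction and efficiency

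For $\alpha\in(0,1)$, define the interval

$$\widehat C_k=\Big\{t:\ \sum_{s\le t}\widehat\pi_k(s)>\frac\alpha2\ \text{ and }\ \sum_{s\ge t}\widehat\pi_k(s)>\frac\alpha2\Big\}.$$

It requires no variance estimate, simulation or choice of regime.

**Corollary 5.** *Under Model 1 and Assumption 1, the following hold for every $k\in[K]$.*

(i) *We have $\mathbb P\{\eta_k\in\widehat C_k\}\ge1-\alpha-C\delta_k$.*

(ii) *Move the $k$th change point to a uniformly random $\eta$ in $\{t:|t-\eta_k|\le\Delta_k/2\}$, keeping everything else fixed. For a loss $\ell:[T]^2\to[0,1]$, let $\widehat a$ minimize $\sum_t\widehat\pi_k(t)\ell(a,t)$. Then*

$$\mathbb E\,\ell(\widehat a,\eta)\le\inf_{\check a}\mathbb E\,\ell(\check a,\eta)+C\delta_k,$$

*where $\check a$ ranges over estimators that know all the probability tensors and all the other change points.*

### 3.2 An example

Take one layer and two communities of size $n/2$. Before the change, the edge probability is $1/2$ within communities and $0$ between them. At the change, every probability increases by $n^{-3}$. Let $T=2\lceil n^{5/2}\rceil$ and $\eta_1=T/2$.

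**Proposition 6.** *In this example, as $n\to\infty$, the polynomial-time version of Algorithm 1 satisfies*

$$\frac{\widehat\eta_1-\eta_1}{4n}\xrightarrow{\mathcal D}\xi-\log2,$$

*where $\xi$ is standard exponential. The least squares estimator on $[T]$, computed with the true $\mathbf P_1,\mathbf P_2$ and divided by $T$, converges to the arcsine law on $[0,1]$.*

The jump vanishes, yet the limit is not Brownian. This does not conflict with Wang et al. (2025), because $\kappa_1^2\Delta_1\to0$ here. All expected degrees are equal, so reweighting edges by expected degrees would not repair least squares.

## 4 Estimation in polynomial time

We now describe the estimator of Theorem 1(ii), which treats each layer separately.

A truncated singular value decomposition has an error governed by the largest row sum. It is therefore accurate, in the Hellinger sense, only for the larger entries. Small entries would be estimated well inside a rectangle containing only small entries. Such rectangles are unknown, and may be invisible at the noise level of the whole matrix.

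We search for them one scale at a time. From each rectangle we generate a *bounded* number of subrectangles whose bound on row and column sums is half as large. After logarithmically many halvings, the list still has polynomial size. We never decide which rectangles are useful. Each supplies a valid confidence ball, and we return a point in all of them.

Put

$$\beta=\lceil128C_0\rceil,\quad\lambda=C_\lambda\log N,\quad D=8dn\lambda,\quad S=\lfloor\log_2(nT)\rfloor,\quad\mu_s=2^{-s}\lambda T,$$

where $C_\lambda$ is sufficiently large in terms of $d$ and $C_0$.

**Algorithm 2 (Estimation through a tree of rectangles).**

*Input:* $w\ge w_{\min}=2S+2$ snapshots of one layer.

Form $2S+2$ disjoint folds of $w'=\lfloor w/(2S+2)\rfloor$ snapshots. Let $Y_0,Y_0',\dots,Y_S,Y_S'$ be the sums of the adjacency matrices in these folds. The root, at depth $0$, is $[n]\times[n]$. For $s=0,\dots,S$ and each rectangle $G=I\times J$ at depth $s$:

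1. *Fit.* Let $\widehat M_G$ be a best approximation of rank at most $d$ to $Y_s[G]$. If $s=S$, create no children.

2. *Propose.* Take a basis of the column space of $\widehat M_G$. Replace each vector in turn by its residual from least absolute deviation regression on the earlier ones, scaled to unit $\ell_1$ norm. Call the results $g_1,\dots,g_{d'}$, where $d'\le d$. For every $z\in\mathbb Z^{d'}$ with $\|z\|_\infty\le2^dd\beta$, propose the row set
$$I_z=\Big\{i\in I:\ \sum_{a=1}^{d'}\big(z_ag_{ai}-|g_{ai}|/2\big)\le2d/n\Big\}.$$
Propose column sets in the same way from $\widehat M_G^\top$.

3. *Trim.* For every proposed row set $I'$ and column set $J'$, create the child
$$\{i\in I':Y_s'(i,J')\le\mu_sn/4\}\times\{j\in J':Y_s'(I',j)\le\mu_sn/4\}.$$

*Output:* $\widetilde M/w'$, where $\widetilde M$ minimizes, to within additive error $1$, the convex function

$$\max_{s}\ \max_{G\text{ at depth }s}\ \frac{\|\widetilde M[G]-\widehat M_G\|_{\mathrm F}^2}{\mu_sD}\tag{3}$$

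over symmetric matrices with entries in $[0,w']$.

The segment estimator applies Algorithm 2 to each layer and clips the entries to $[N^{-2},1-N^{-2}]$.

## 5 Conclusion

Above a signal threshold that is optimal up to logarithms, the change points of any D-MRDPG can be dated as well as if the edge probabilities were known. The jump that matters is measured in Hellinger distance.

The computational answer is less complete than the statistical one. We do not know whether Theorem 1(ii) extends to all probability matrices of bounded rank. Algorithm 2 also does not pool layers, so for many homogeneous layers its factor $nL$ is worse than the factor $n\sqrt L$ of Wang et al. (2025). Finally, the degree of its running time grows quickly with $d$. We make no claim of practicality and report no experiments.

# Appendix

Appendix A proves Theorem 1. Appendix B proves Theorems 2 and 4 and Corollary 5. Appendix C proves Propositions 3 and 6.

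## A Proof of Theorem 1

It suffices to bound the Hellinger error. Clipping an estimate to $[N^{-2},1-N^{-2}]$ moves it by at most $n^2L/N^2\le1/w$ in $h^2$. For densities with $p\le Vq$, we have $\mathrm{KL}(p\|q)\le(2+\log V)\int(\sqrt p-\sqrt q)^2$ (Massart, 2007, Lemma 7.23). Applying this cell by cell with $V=N^2$, the clipped version $\widehat{\mathbf P}$ of any $\widetilde{\mathbf P}$ satisfies

$$\mathrm{KL}(\mathbf P\|\widehat{\mathbf P})\le C\{h^2(\mathbf P,\widetilde{\mathbf P})+1/w\}\log N.\tag{4}$$

### A.1 Proof of part (i)

A tensor in $\mathcal P(d,m)$ has a Tucker decomposition with one orthonormal $n\times d$ factor used twice, one orthonormal $L\times m$ factor, and a core with entries bounded by $N$. Round these $nd+Lm+d^2m$ numbers to multiples of $N^{-C}$, and clip the resulting tensor to $[0,1]$. This produces a finite set $\mathcal N$ with

$$\log|\mathcal N|\le C(nd+Lm+d^2m)\log N.$$

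Every $\mathbf P$ in the class has some $\mathbf P^\circ\in\mathcal N$ with $\sum_e|\mathbf P_e-\mathbf P^\circ_e|\le N^{-5}$.

Let $\widetilde{\mathbf P}$ maximize the likelihood over $\mathcal N$. Suppose first that the data come from $\mathbf P^\circ$. By (1) and Markov's inequality for the square root of the likelihood ratio, a given $\mathbf Q$ has likelihood at least that of $\mathbf P^\circ$ with probability at most $e^{-wh^2(\mathbf P^\circ,\mathbf Q)}$. Hence

$$wh^2(\mathbf P^\circ,\widetilde{\mathbf P})\le\log|\mathcal N|+4\log N$$

except with probability $N^{-4}$. Sampling from $\mathbf P$ instead changes this probability by at most $wN^{-5}\le N^{-4}$. The triangle inequality and (4) finish the proof. ∎

### A.2 Proof of part (ii)

In this proof, constants may depend on $d$ and $C_0$. Fix a layer $P$ and let $M=w'P$, the mean of each fold sum. Note that $\mu_sn\ge\lambda\ge16$ for all $s\le S$, and that $\mu_Sn<2\lambda$.

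**Step 1. Size of the tree.** Each rectangle has at most $(2^{d+1}d\beta+1)^{2d}$ children. The tree therefore has at most $N^{C_1}$ vertices, where $C_1$ does not depend on $C_\lambda$. Each vertex needs one singular value decomposition and at most $2d$ linear programs. Problem (3) is convex and has polynomial size. The running time is thus polynomial.

**Step 2. All confidence balls are valid.** Call a rectangle at depth $s$ *light* if all row and column sums of $M[G]$ are at most $\mu_sn$. The root is light, since $w'\le T$.

The sets proposed at depth $s$ are independent of $Y_s'$. Given these sets, each sum used in trimming is a sum of independent Bernoulli variables. By Chernoff's bounds, each proposed row $i$ satisfies

$$M(i,J')\le\mu_sn/8\ \Rightarrow\ i\text{ is kept},\qquad M(i,J')>\mu_sn/2\ \Rightarrow\ i\text{ is removed},\tag{5}$$

except with probability $e^{-\lambda/24}$. The same holds for columns. If (5) holds throughout, every rectangle in the tree is light.

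The rectangles at depth $s$ are independent of $Y_s$. For a light one, $Y_s[G]-M[G]$ is a sum of independent centred matrices of norm at most one, with one summand for each cell and snapshot. Its two variance matrices are diagonal, with entries bounded by the row and column sums of $M[G]$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

$$\mathbb P\{\|Y_s[G]-M[G]\|>x\}\le2n\exp\Big(-\frac{x^2/2}{\mu_sn+x/3}\Big).$$

At $x=\sqrt{\mu_sn\lambda}$, this is at most $2ne^{-3\lambda/8}$. Since $M[G]$ has rank at most $d$, the matrix $\widehat M_G-M[G]$ has rank at most $2d$ and norm at most $2\|Y_s[G]-M[G]\|$.

Choose $C_\lambda$ large and take a union bound over the tree. With probability at least $1-N^{-4}$, (5) holds throughout, and every $G$ at every depth $s$ satisfies

$$\|\widehat M_G-M[G]\|_{\mathrm F}^2\le\mu_sD.\tag{6}$$

We work on this event, and the rest of the argument is deterministic. By (6), criterion (3) is at most $1$ at $M$, and hence at most $2$ at $\widetilde M$. Consequently,

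$$\|\widetilde M[G]-M[G]\|_{\mathrm F}^2\le6\mu_sD\quad\text{for every }G\text{ at depth }s.\tag{7}$$

**Step 3. Classes of comparable nodes.** In Definition 1(ii), discard vanishing terms and normalize so that $\max_jy_{aj}=1$. Then $x_{ai}\le1$. Partition $[0,1]$ into dyadic intervals $(2^{-v-1},2^{-v}]$ and one bottom interval of length at most $1/(C_0dnT)$, using $O(\log N)$ intervals in all. Put $i$ and $i'$ in the same class if, for every $a$, the numbers $x_{ai}$ and $x_{ai'}$ lie in the same interval.

There are at most $C\log^dN$ classes. With $\Lambda=2C_0$, nodes $i,i'$ in one class satisfy

$$M_{ij}\le\Lambda M_{i'j}+1/n\quad\text{for all }j.\tag{8}$$

By symmetry, the same holds for columns. The classes are used only in the analysis.

Fix classes $I^*,J^*$, and let $\tau$ be the largest entry of $M[I^*\times J^*]$. For $G=I\times J$, write

$$I^\circ=I\cap I^*,\qquad J^\circ=J\cap J^*,\qquad G^\circ=I^\circ\times J^\circ.$$

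**Step 4. Some child retains almost all of $G^\circ$.** Suppose that $G$ has depth $s<S$, and that $\mu=\mu_s$ satisfies

$$\mu>\beta\tau\quad\text{and}\quad\mu|G^\circ|>\beta^2D.\tag{9}$$

We claim that some child of $G$ contains all but at most $2\beta^2D/\mu$ entries of $G^\circ$.

Let $v,v^*\in\mathbb R^I$ be the averages of the columns indexed by $J^\circ$ in $\widehat M_G$ and $M[G]$, respectively. By (6), (9) and $|G^\circ|\le n|J^\circ|$,

$$\|v-v^*\|_2^2\le\frac{\mu D}{|J^\circ|}\quad\text{and}\quad\|v-v^*\|_1\le\Big(\frac{n\mu D}{|J^\circ|}\Big)^{1/2}\le\frac{\mu n}\beta.\tag{10}$$

Since $G$ is light, $\|v^*\|_1\le\mu n$, and so $\|v\|_1\le2\mu n$.

Write $v=\sum_ac_ag_a$. Each $g_a$ has $\ell_1$ distance one from the span of its predecessors. Hence $|c_{d'}|\le\|v\|_1$ and $\|v-c_{d'}g_{d'}\|_1\le2\|v\|_1$. Iterating gives $|c_a|\le2^d\mu n$ for every $a$.

Put $\gamma=\mu n/(d\beta)$, and let $z_a$ be an integer nearest to $c_a/\gamma$. Then $I'=I_z$ is one of the proposed sets, and

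$$\Big|v_i-\gamma\sum_az_ag_{ai}\Big|\le\frac\gamma2\sum_a|g_{ai}|.$$

Since $2d\gamma/n=2\mu/\beta$, the definition of $I_z$ yields

$$v_i\le\frac{2\mu}\beta\ \Rightarrow\ i\in I'\ \Rightarrow\ v_i\le\frac{2\mu}\beta+\gamma\sum_a|g_{ai}|.\tag{11}$$

For $i\in I^\circ$ we have $v_i^*\le\tau<\mu/\beta$. By the first implication in (11), every $i\in I^\circ\setminus I'$ has $v_i-v_i^*>\mu/\beta$. Thus (10) gives

$$|I^\circ\setminus I'|\,|J^\circ|\le\beta^2D/\mu.\tag{12}$$

The second implication gives $\sum_{i\in I'}v_i\le3\mu n/\beta$, so that $\sum_{i\in I'}v_i^*\le4\mu n/\beta$ by (10). Some $j\in J^\circ$ therefore has $M(I',j)\le4\mu n/\beta$. By (8), *every* $j\in J^*$ satisfies

$$M(I',j)\le4\Lambda\mu n/\beta+1\le\mu n/8.\tag{13}$$

Choose $J'$ by the same argument, with rows and columns exchanged. By (5), (13) and its transposed version, trimming $I'\times J'$ removes no column in $J^*$ and no row in $I^*$. The resulting child contains $(I^\circ\cap I')\times(J^\circ\cap J')$. Now (12) and its transposed version prove the claim.

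**Step 5. The error on a pair of classes.** Start at the root, and move to the child found in Step 4 for as long as (9) holds. The path stops by depth $S$, because $\mu_Sn^2<2\lambda n\le\beta^2D$. We use

$$(\sqrt a-\sqrt b)^2\le\min\{|a-b|,\ (a-b)^2/b\}.$$

Let $U$ be a set of at most $2\beta^2D/\mu_s$ entries in a rectangle at depth $s$. By (7) and the Cauchy–Schwarz inequality,

$$\sum_{(i,j)\in U}|\widetilde M_{ij}-M_{ij}|\le(6\mu_sD|U|)^{1/2}\le4\beta D.$$

This bounds the contribution of the entries lost at each step. It also covers the final set $G^\circ$ if the second condition in (9) fails there.

Otherwise, the final rectangle has $\mu\le\beta\tau$ and $\mu n^2>\beta^2D$. Then $\tau>\beta D/n^2\ge2(\Lambda+1)/n$. Two applications of (8) show that, on $I^*\times J^*$,

$$M_{ij}\ge\frac{\tau-(\Lambda+1)/n}{\Lambda^2}\ge\frac{\mu}{2\beta\Lambda^2}.$$

By (7), the final set then contributes at most $12\beta\Lambda^2D$. In either case,

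$$\sum_{(i,j)\in I^*\times J^*}\Big(\sqrt{\widetilde M_{ij}}-\sqrt{M_{ij}}\Big)^2\le C(S+1)D\le Cn\log^2N.$$

**Step 6. Summation.** Sum over the at most $C\log^{2d}N$ pairs of classes, and divide by $w'\ge cw/\log N$. For $a\in[0,1]$ and $b\le1-1/C_0$,

$$(\sqrt{1-a}-\sqrt{1-b})^2\le C_0(a-b)^2\le4C_0(\sqrt a-\sqrt b)^2.$$

Each layer thus contributes at most $Cn\log^{2d+3}(N)/w$ to $h^2$. A union bound over the layers and (4) complete the proof. ∎

## B Proofs of Theorems 2 and 4 and Corollary 5

### B.1 Auxiliary results

Write $\mathbf P=\mathbf P_k$, $\mathbf Q=\mathbf P_{k+1}$, $h=h_k$ and $g=\max\{1,h^{-2}\}$. Let $\pi(r)=\pi_k(\eta_k+r)$. For an interval $\mathcal W\ni0$, let $\pi_{\mathcal W}$ be $\pi$ conditioned on $\mathcal W$, so that $\mathrm{TV}(\pi_{\mathcal W},\pi)=\pi(\mathcal W^c)$.

**Lemma 7.** *For $\delta\in(0,1)$, with probability at least $1-6\delta$,*

$$Z(r)\le\delta^{-2}e^{-|r|h^2}\ \text{ for all }r\quad\text{and}\quad\sum_{0\le r\le\delta/h^2}Z(r)\ge\delta g/4.\tag{14}$$

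*Consequently, $\mathbb E\,\pi\{|r|>x/h^2\}\le Ce^{-x/4}$ for $x\ge0$, and $\mathbb E\sum_r|r|\pi(r)\le C/h^2$.*

*Proof.* By (1), $\sqrt{Z(r)}\,e^{|r|h^2/2}$ is a nonnegative supermartingale in each direction from zero. The maximal inequality gives the first bound, except with probability $2\delta$.

Let $b=\lceil\delta g\rceil$, so that $(b-1)h^2\le\delta$. By (1) and $\mathbb EZ(r)\le1$, we have $\mathbb E(1-\sqrt{Z(r)})^2\le2rh^2$ for $r\ge0$. The average of $(1-\sqrt{Z(r)})^2$ over $0\le r<b$ thus has mean at most $\delta$. It is at most $1/4$ except with probability $4\delta$, and then the triangle inequality in $\ell_2$ gives $\sum_{0\le r<b}Z(r)\ge b/4$.

On (14), $\pi\{|r|>x/h^2\}\le16\delta^{-3}e^{-x}$. Taking $\delta=e^{-x/4}$ gives the tail bound, and integrating it gives the last claim. ∎

**Lemma 8.** *Let $0<\epsilon\le1/8$. Let $\widehat{\mathbf P},\widehat{\mathbf Q}$ be fixed tensors with entries in $(0,1)$ such that*

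$$\max\{\mathrm{KL}(\mathbf P\|\widehat{\mathbf P}),\ \mathrm{KL}(\mathbf Q\|\widehat{\mathbf Q})\}\le\epsilon h^2.$$

*Let $\mathcal W$ be a finite interval containing every $r$ with $|r|\le1/(\epsilon h^2)$. Define $\widehat Z$ as in (2), using $\widehat{\mathbf P},\widehat{\mathbf Q}$, and let $\widehat\pi_{\mathcal W}\propto\widehat Z$ on $\mathcal W$. Then*

$$\mathbb P\{\mathrm{TV}(\widehat\pi_{\mathcal W},\pi_{\mathcal W})>C\epsilon^{1/8}\}\le C\epsilon^{1/8}.$$

*Proof.* Put $\delta=\epsilon^{1/8}$, $x=\log(1/\epsilon)$ and $r_0=\lfloor x/h^2\rfloor$. We may assume $\delta\le1/2$. We treat $r>0$, since the other side is symmetric. Write $\widehat Z(r)=U_r/V_r$, where

$$U_r=\prod_{u=1}^r\frac{f_{\widehat{\mathbf P}}(\mathbf B_u)}{f_{\mathbf Q}(\mathbf B_u)}\quad\text{and}\quad V_r=\prod_{u=1}^r\frac{f_{\widehat{\mathbf Q}}(\mathbf B_u)}{f_{\mathbf Q}(\mathbf B_u)}.$$

By Pinsker's inequality, the laws of $r$ snapshots from $\mathbf P$ and from $\widehat{\mathbf P}$ are within $(r\epsilon h^2/2)^{1/2}$ in total variation. The same holds for $\mathbf Q$ and $\widehat{\mathbf Q}$.

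**Step 1. The range $r\le r_0$.** Here $\mathbb E|U_r-Z(r)|\le\sqrt{2\epsilon x}$. Hence $\sum_{r\le r_0}|U_r-Z(r)|$ has mean at most $gx\sqrt{2\epsilon x}\le Cg\delta^3$. It is at most $g\delta^2$ except with probability $C\delta$.

Stop at the first $r\le r_0$ with $|V_r-1|>\delta$. The event of stopping above $1+\delta$ has probability under $\widehat{\mathbf Q}$ at least $1+\delta$ times its probability under $\mathbf Q$. Its probability under $\mathbf Q$ is therefore at most $\sqrt{\epsilon x/2}/\delta\le C\delta$. Stopping below $1-\delta$ is bounded in the same way.

If neither occurs, then $|\widehat Z(r)-Z(r)|\le2|U_r-Z(r)|+2\delta Z(r)$. With probability at least $1-C\delta$, it follows that

$$\sum_{0<r\le r_0}|\widehat Z(r)-Z(r)|\le2g\delta^2+2\delta\sum_{0<r\le r_0}Z(r).\tag{15}$$

**Step 2. The range $r>r_0$.** The triangle inequality gives $h^2(\widehat{\mathbf P},\mathbf Q)\ge h^2/2$. As in Lemma 7, $U_r\le\delta^{-2}e^{-rh^2}$ for all $r$, except with probability $\delta$.

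The variable $H_r=-\log V_r$ is a sum of $r$ i.i.d. terms, and $\mathbb EH_r\le r\epsilon h^2$. Its negative part has mean at most $\mathbb E(V_r-1)_+\le\sqrt{r\epsilon h^2}$. The maximal inequality for the reverse martingale $H_r/r$, together with $(r_0+1)h^2\ge1$, gives

$$\mathbb P\Big\{\sup_{r>r_0}\frac{H_r}r>\frac{h^2}2\Big\}\le\frac{2\,\mathbb E(H_{r_0+1})_+}{(r_0+1)h^2}\le4\sqrt\epsilon.$$

Outside these events and on (14), both $\widehat Z(r)$ and $Z(r)$ are at most $\delta^{-2}e^{-rh^2/2}$ for $r>r_0$. Therefore

$$\sum_{r>r_0}\{\widehat Z(r)+Z(r)\}\le6g\delta^{-2}e^{-x/2}=6g\delta^2.\tag{16}$$

**Step 3. Normalization.** Combining (14)–(16) on both sides of zero,

$$\mathrm{TV}(\widehat\pi_{\mathcal W},\pi_{\mathcal W})\le\frac{\sum_{\mathcal W}|\widehat Z-Z|}{\sum_{\mathcal W}Z}\le2\delta+\frac{16g\delta^2}{\delta g/4}\le C\delta.\qquad∎$$

### B.2 Proofs of Theorems 2 and 4

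Put $w_k=\max\{w_{\min},\lfloor8R/h_k^2\rfloor+1\}$. Assumption 1 gives $w_k\le\Delta_k/200$. We use only $w_k\le\Delta_k/100$.

Let $\mathcal E$ be the event that the bound in Definition 2 holds on every interval of length at least $w_{\min}$ that lies within one segment. Then $\mathbb P(\mathcal E)\ge1-T^2N^{-3}\ge1-1/N$. On $\mathcal E$, each such estimate based on $w$ snapshots has Hellinger error at most $\sqrt{R/(2w)}$.

**Step 1. Stage I.** Work on $\mathcal E$. By the triangle inequality, no pair whose interval lies within one segment is flagged. The pair $(\eta_k,w_k)$ is flagged, because $w_kh_k^2>8R$.

We show by induction that each selected pair $(c,w)$ satisfies $|c-\eta_k|<w\le w_k$ for a change point $\eta_k$ not found before. Assume this for the pairs selected so far. For $k\ne k'$ we have $|\eta_k-\eta_{k'}|\ge100\max\{w_k,w_{k'}\}$. Hence $(\eta_k,w_k)$ is still available for every change point not yet found.

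The next selected interval contains $\{\eta_k,\eta_k+1\}$ for some $k$. By disjointness, $\eta_k$ has not been found. By minimality, $w\le w_k$, so the interval contains no other change point. This completes the induction.

The selection stops exactly when every change point has been found. Thus $\widetilde K=K$ and $|\widetilde\eta_k-\eta_k|\le\Delta_k/100$ for all $k$.

**Step 2. The possible windows.** On $\mathcal E$, each estimated gap is within two percent of the true gap. The pair $(b,c)$ of Stage II therefore satisfies

$$\Delta_k/9\le b\le\Delta_k/3\quad\text{and}\quad|c-\eta_k|\le2b/3.$$

Since $b$ is a power of two and divides $c$, at most four deterministic pairs are possible. For each of them, the two training intervals lie in the segments adjacent to $\eta_k$ and have length at least $w_{\min}$. They are disjoint from $(c-b,c+b]$. The window $\mathcal W=\{r:|\eta_k+r-c|\le b\}$ contains every $r$ with $|r|\le\Delta_k/27$.

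**Step 3. Proof of Theorem 4.** Fix one of the four pairs, and let $\epsilon=27R/(h_k^2\Delta_k)\le1/8$. As $R\ge1$, the window contains every $r$ with $|r|\le1/(\epsilon h_k^2)$. Except with probability $2N^{-3}$, both fitted tensors have divergence at most $R/b\le\epsilon h_k^2$.

The distributions $\widehat\pi_{\mathcal W}$ and $\pi_{\mathcal W}$ involve only these tensors and the snapshots in $(c-b,c+b]$, which are independent of them. We may therefore apply Lemma 8 conditionally on the fitted tensors. Lemma 7 also gives $\mathbb E\,\pi(\mathcal W^c)\le C\epsilon$. Hence $\mathrm{TV}(\widehat\pi_{\mathcal W},\pi)\le C\delta_k$ except with probability $C\delta_k$. A union bound over the four pairs and $\mathcal E^c$ proves Theorem 4.

**Step 4. Proof of Theorem 2.** The claim about $\widetilde K$ was shown in Step 1. If $|\widehat\eta_k-\eta_k|>x/h_k^2$, then $\widehat\pi_k$ gives mass at least $1/2$ to $\{t:|t-\eta_k|>x/h_k^2\}$. By Theorem 4 and Lemma 7, the expected mass of this set is at most $C(e^{-x/4}+\delta_k)$. Markov's inequality concludes the proof. ∎

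### B.3 Proof of Corollary 5

In the two-sided model with known tensors, let the change point $\eta$ be uniform on $B$ consecutive integers. Its posterior $\pi^B$ is the oracle posterior conditioned on these integers. The law of $\pi_k(\eta+\cdot)$ does not depend on $\eta$, and $\eta+r$ leaves the range with probability at most $|r|/B$. Lemma 7 thus gives

$$\mathbb E\,\mathrm{TV}(\pi^B,\pi_k)\le\frac1B\,\mathbb E\sum_r|r|\pi(r)\le\frac{C}{Bh_k^2}.\tag{17}$$

(i) Given the data, $\eta$ has law $\pi^B$. Hence $\mathbb P\{\sum_{s\le\eta}\pi^B(s)\le a\}\le a$ for every $a\ge0$. Letting $B\to\infty$ in (17) gives $\mathbb P\{\sum_{r\le0}\pi(r)\le a\}\le a$, and likewise for the upper tail.

If $\eta_k\notin\widehat C_k$ and $\mathrm{TV}(\widehat\pi_k,\pi_k)\le C\delta_k$, one of these two oracle tails is at most $\alpha/2+C\delta_k$. Theorem 4 now proves (i).

(ii) Here $B\ge\Delta_k$. Moving the change point at most halves any spacing, so the proof of Theorem 4 applies for every value of $\eta$. With (17), it gives $\mathbb E\,\mathrm{TV}(\widehat\pi_k,\pi^B)\le C\delta_k$.

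The best informed estimator minimizes the expected loss under $\pi^B$. Minimizing under $\widehat\pi_k$ instead increases that expected loss by at most $2\,\mathrm{TV}(\widehat\pi_k,\pi^B)$. Taking expectations proves (ii). ∎

## C Proofs of Propositions 3 and 6

### C.1 Proof of Proposition 3

**Step 1. The family.** We choose $q$ disjoint groups of $g$ cells each. Before the change, all probabilities equal $1/2$. After it, those in group $a$ equal $1/2+s_a\theta$, with independent uniform signs $s_a$, and the others stay at $1/2$. Two constructions are available.

For the first, let $d'=\lfloor(d-1)/2\rfloor$. Use one group $\{(i,j,l):l\in[L]\}$ for each $i\le d'<j$, so that $q\ge nd/8$. Give node $i\le d'$ the position $(e_i,0,0)\in\mathbb R^{2d'+1}$. Give node $j>d'$ the position $(0,v_j,1)$, where $v_j$ lists its post-change probabilities to the first $d'$ nodes. The weight matrices before and after the change are

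$$\frac12\begin{pmatrix}\mathbf 1\mathbf 1^\top&0&\mathbf 1\\0&0&0\\\mathbf 1^\top&0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\mathbf 1\mathbf 1^\top/2&I&0\\I&0&0\\0&0&1/2\end{pmatrix}.$$

For the second, take a block model in which the first $d-1$ nodes are singleton blocks and the rest form one block. Each cell $(i,j,l)$ with $i\le j\le d-1$ is a group, so that $q\ge Ld^2/3$.

Use the construction with the larger $q$, and choose $\theta\le1/4$ so that $h_1=h$. This is possible by continuity, because $h_1^2\ge qg\theta^2/2$.

**Step 2. Two locations are indistinguishable.** Compare the mixtures over signs with change points $\eta=\lfloor T/2\rfloor$ and $\eta+r$. The data outside $(\eta,\eta+r]$ have the same law under both. Given those data, the signs are independent, with means $\bar s_a$. By Pinsker's inequality, $\mathbb E\bar s_a^2$ is at most twice the mutual information between $s_a$ and those data. Hence $\mathbb E\bar s_a^2\le8gT\theta^2$.

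Inside $(\eta,\eta+r]$, the second mixture consists of fair coins. Let $u=4\theta^2gr$, and let $s,s'$ be independent signs with mean $\bar s_a$. Using $\mathrm{KL}\le\log(1+\chi^2)$, the conditional divergence contributed by group $a$ is at most

$$\log\mathbb E(1+4\theta^2ss')^{gr}\le\log(\cosh u+\bar s_a^2\sinh u)\le u^2/2+\bar s_a^2u.$$

The total divergence is therefore at most $40qg^2\theta^4rT\le160h^4rT/q$. This is at most $1/2$ when $c$ is small enough. The two mixtures are then within $1/2$ in total variation, and the two-point testing bound proves the claim. ∎

### C.2 Proof of Proposition 6

Here $h_1^2\sim1/(8n)$, and both tensors lie in $\mathcal P_+(2,4)$. Thus $h_1^2\Delta_1\asymp n^{3/2}$, Assumption 1 holds for large $n$, and $\delta_1\to0$.

Let $\tau$ be the number of post-change snapshots before the first one containing an edge between the communities. It is geometric, and $\tau/(4n)\to\xi$ in distribution. The $n^2/4$ cells between the communities contribute the factor

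$$(1-n^{-3})^{-rn^2/4}\,\mathbf 1\{r\le\tau\}$$

to $Z(r)$. The remaining cells have squared Hellinger distance $O(n^{-4})$ per snapshot. Their factor therefore tends to one in $L^1$, uniformly over $|r|\le xn$, for each fixed $x$. Lemma 7 controls larger $|r|$.

It follows that the oracle posterior of $r/(4n)$ converges weakly, in distribution, to the law with density $e^{y-\xi}\mathbf 1\{y\le\xi\}$. This law has the unique median $\xi-\log2$. Theorem 4 gives the first claim.

Up to an additive constant and a positive factor, the least squares criterion at $t$ equals

$$\sum_{u\le t}\sum_{i,j}\big\{\mathbf A_{ij}(u)-(\mathbf P_1)_{ij}-n^{-3}/2\big\}.$$

Its increments are independent, with means $\pm1/(2n)$ and fourth central moments $O(n^4)$. Their variances have order $n^2$ and agree up to a factor $1+o(1)$. The total drift $O(T/n)$ is negligible compared with $n\sqrt T$. By the functional central limit theorem, the rescaled criterion converges to a Brownian motion on $[0,1]$. Its minimizer is almost surely unique and has the arcsine law. ∎
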